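\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
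\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\title{Lower bounds on the sensitivity of any rule selecting minimal upper bounds in the Loewner order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite family of Hermitian matrices usually has infinitely many \emph{minimal upper bounds} in the \emph{Loewner order}, so an algorithm that computes one must make a choice. We study how stably this choice can be made. For $2\le k\le n$, it is shown that every rule assigning a minimal upper bound to each $k$-tuple of $n\times n$ Hermitian contractions has Lipschitz constant at least $\frac2\pi\sqrt{k-1}\,\max\{1,\log(n/2k)\}$ in the operator norm. For two matrices this is sharp up to an additive constant, as witnessed by the formula $\frac12(A_1+A_2+|A_1-A_2|)$. Still for two matrices, we find the asymptotics of the best possible modulus of continuity, and we prove that the same formula has the least possible dimension-free Lipschitz constant in every Schatten norm. In infinite dimension, no rule for two or more operators is Lipschitz in the operator norm. For $k\ge3$ we prove lower bounds only.
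\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Loewner order} compares Hermitian matrices by declaring $A\le B$ when $B-A$ is positive semidefinite. By a theorem of Kadison \cite{kadison}, two incomparable matrices have no least upper bound. Applications that need a ``maximum'' of several matrices, such as ellipsoidal methods in control and program verification \cite{stott-thesis}, therefore use a \emph{minimal} upper bound, that is, an upper bound with no other upper bound below it.

Minimal upper bounds are plentiful. For two matrices they were parametrized by Ando \cite{ando} and Stott \cite{stott-pams}, and for finite families Stott \cite{stott-thesis} characterized them through null spaces. Humeniuk, Jarry-Bolduc, Pascua and Williams \cite{hjpw} turned this characterization into an algorithm, which reaches a minimal upper bound of $n\times n$ matrices after at most $n$ rank one updates. Related constructions appear in \cite{gk,ma}. The output of the algorithm depends on a starting matrix and on a direction chosen freely at each step, and the numerical analysis of the algorithm is left open in \cite{hjpw}. A first question for such an analysis is how insensitive the output can be made to errors in the input, whether by tuning these choices or by changing the algorithm altogether.

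Earlier results concern particular choices. The best known one is
\begin{equation}\label{eq:J}
J(A_1,A_2)=\tfrac12\bigl(A_1+A_2+|A_1-A_2|\bigr),
\end{equation}
which inherits the behaviour of the matrix absolute value. Following McIntosh \cite{mcintosh}, Kato \cite{kato} showed that the absolute value is not Lipschitz in the operator norm uniformly in $n$. Davies \cite{davies} showed that it is Lipschitz in the Schatten $p$-norms for $1<p<\infty$. Aleksandrov and Peller \cite{ap} proved that its modulus of continuity on Hilbert space contractions has order $\eps\log\log(1/\eps)$. Stott \cite{stott-thesis} obtained Lipschitz bounds, logarithmic in $n$ for the Thompson metric, for the minimum-volume choice for two positive definite matrices. None of these results excludes a better choice, and there is much room to look for one. If $A_1-A_2$ has $n/2$ eigenvalues of each sign, then the minimal upper bounds form a manifold of dimension at least $n^2/4$.

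Our aim is to bound the sensitivity of all choices at once. A \emph{rule} is any function that assigns a minimal upper bound to each $k$-tuple of Hermitian contractions. It need not be continuous, independent of the basis, or computable. Measuring inputs and outputs in the operator norm, we prove that for $2\le k\le n$ every rule has Lipschitz constant at least
\[
\frac2\pi\sqrt{k-1}\,\max\Bigl\{1,\log\frac n{2k}\Bigr\}
\]
(Theorem \ref{thm:lower}). For $k=2$ the answer is sharp. The best Lipschitz constant is $\frac2\pi\log n+O(1)$, and the least worst-case response to an input error of size $\eps$ is
\[
\Bigl(\frac2\pi+o(1)\Bigr)\,\eps\,\log\min\Bigl\{n,\log\frac1\eps\Bigr\}
\]
as the minimum tends to infinity (Theorem \ref{thm:two}). Moreover, in every Schatten norm, each rule for pairs of size $2n$ has a Lipschitz constant at least as large as that of \eqref{eq:J} in size $n$ (Theorem \ref{thm:schatten}).

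The proof uses two classical tools. One is the linearization of a Lipschitz map by averaging, which goes back to Lindenstrauss \cite{lindenstrauss}. The other is the logarithmic growth of triangular truncation on the Hilbert matrix \cite{kp,acn}, whose connection with the absolute value is well known \cite{davies}. The obstacle is that an average of minimal upper bounds is generally not minimal. The new ingredient is a family of inputs, graded over $n$ scales, on which minimality forces a stable rule to make each off-diagonal entry of its output follow one prescribed input matrix (Lemma \ref{lem:entry}). This property does survive averaging.

Section \ref{sec:prelim} fixes notation and collects basic facts. Section \ref{sec:main} contains the lower bounds, the matching upper bounds for two matrices, and examples. Section \ref{sec:conclusion} gives a summary and some open questions.

\section{Preliminaries}\label{sec:prelim}

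The field $\F$ is $\mathbb R$ or $\mathbb C$, and logarithms are natural. Matrices are written in upper case and vectors in bold lower case. The standard basis vectors are $\e_1,\e_2,\dots$, the identity matrix is $\Id$, and $\nul(A)$ is the null space of $A$. For Hermitian $A$ we put $|A|=(A^2)^{1/2}$. For $1\le p\le\infty$, the Schatten norm $\|A\|_p$ is the $\ell^p$ norm of the singular values, so that $\|A\|=\|A\|_\infty$ is the operator norm. A \emph{contraction} is a matrix with $\|A\|\le1$. For tuples $\cA=(A_1,\dots,A_k)$ and $\tilde\cA=(\tilde A_1,\dots,\tilde A_k)$, set
\[
d_p(\cA,\tilde\cA)=\max_i\|A_i-\tilde A_i\|_p .
\]
The symbol $[c=i]$ equals $1$ if $c=i$ and $0$ otherwise. Where we explicitly allow $n=\infty$, Hermitian matrices are to be read as bounded self-adjoint operators on $\ell^2$.

We use Stott's criterion in the following form. Its ``if'' direction also holds for $n=\infty$ \cite[Corollary 4.4]{gk}.

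\begin{proposition}[{\cite[Theorem 1.15]{stott-thesis}, \cite[Proposition 3.3]{hjpw}}]\label{prop:stott}
An upper bound $X$ of the $n\times n$ Hermitian matrices $A_1,\dots,A_k$ is minimal if and only if $\sum_{i=1}^k\nul(X-A_i)=\F^n$.
\end{proposition}

\begin{definition}[Rule]
An \emph{$(n,k)$-rule} is a function $\Phi$ that assigns to every $k$-tuple $\cA$ of $n\times n$ Hermitian contractions a minimal upper bound $\Phi(\cA)$ of that tuple. Its modulus of continuity and Lipschitz constant are
\[
\omega_p(\Phi,\eps)=\sup_{d_p(\cA,\tilde\cA)\le\eps}\|\Phi(\cA)-\Phi(\tilde\cA)\|_p,
\qquad
\Lip_p(\Phi)=\sup_{\eps>0}\frac{\omega_p(\Phi,\eps)}{\eps}.
\]
Both may be infinite. The subscript is omitted when $p=\infty$.
\end{definition}

Every deterministic exact algorithm defines a rule. The next lemma allows us to pass to smaller sizes. It is contained in \cite[Corollary 4.3]{gk}, and we include a short proof.

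\begin{lemma}\label{lem:support}
Let $n\le\infty$, and let $X$ be a minimal upper bound of $A_1,\dots,A_k$. If $A_i\vv=\zero$ for all $i$, then $X\vv=\zero$.
\end{lemma}

\begin{proof}
Suppose $\w=X\vv\ne\zero$. For each $i$ we have $\w=(X-A_i)\vv$ with $X-A_i\ge0$, so $\gamma=\langle\w,\vv\rangle$ is positive. The Cauchy--Schwarz inequality for the form of $X-A_i$ gives $\w\w^*\le\gamma(X-A_i)$. Hence $X-\gamma^{-1}\w\w^*$ is a smaller upper bound, a contradiction.
\end{proof}

It follows that $\Phi(M_1\oplus0,\dots,M_k\oplus0)=X\oplus0$, where $X$ is a minimal upper bound of $M_1,\dots,M_k$. Thus an $(n,k)$-rule \emph{restricts} to an $(n',k)$-rule for every $n'\le n$, and restriction does not increase $\omega_p$.

\begin{example}\label{ex:warm}
Let $D=A_1-A_2$ and $X=J(A_1,A_2)$. Then $X-A_1=\frac12(|D|-D)$ and $X-A_2=\frac12(|D|+D)$. So the whole space is an orthogonal sum of spectral subspaces $V_1,V_2$ of $D$ with $V_i\subseteq\nul(X-A_i)$. Therefore $J$ is an $(n,2)$-rule for each $n\le\infty$. We denote it by $J_n$.

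No single input is badly conditioned. Suppose $\|\tilde A_i-A_i\|\le\eps$. Then $X+\eps\Id$ is an upper bound of $\tilde A_1,\tilde A_2$. Let $\tilde X$ be any minimal upper bound below it, and put $Z=X+\eps\Id-\tilde X\ge0$. For $\vv\in V_i$,
\[
\langle Z\vv,\vv\rangle\le\langle(A_i+\eps\Id-\tilde A_i)\vv,\vv\rangle\le2\eps\|\vv\|^2 .
\]
Since $V_1\perp V_2$, the triangle inequality for $\|Z^{1/2}\vv\|$ gives $Z\le4\eps\Id$. Hence $\|\tilde X-X\|\le3\eps$ in every dimension. The logarithmic growth found below comes from having to choose for all inputs simultaneously.
\end{example}

\section{Main Results}\label{sec:main}

We first show that every rule is at least as sensitive as certain explicit linear maps (Proposition \ref{prop:linear}). The lower bounds then follow by evaluating these maps on suitable matrices.

Fix integers $n,k\ge2$ and a function $c\colon\{1,\dots,n\}\to\{1,\dots,k\}$. Fix also $\eps>0$ and an integer $R\ge4nk$ such that $\eps R^{4n}\le1$. Define the scales
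\[
\lambda_l=\eps R^{4(n-l)},\qquad t_l=R\lambda_l\qquad(1\le l\le n).
\]
They satisfy $\eps\le\lambda_l\le t_l$, and $t_l=R^{-3}\lambda_{l-1}$ for $l\ge2$. We call a tuple $\cA$ of $n\times n$ Hermitian matrices \emph{graded} if, for all $i$,
\[
(A_i)_{ll}=\lambda_l\,[c(l)=i]\quad\text{for all }l,
\qquad
|(A_i)_{jl}|\le t_l\quad\text{for all }j<l .
\]
A graded tuple consists of contractions, because $\|A_i\|\le\lambda_1+nt_2\le2R^{-4}$.

The first lemma says that for a graded tuple, the null spaces in Stott's criterion have prescribed dimensions.

\begin{lemma}\label{lem:structure}
Let $M_1,\dots,M_k$ be the leading $l\times l$ blocks of a graded tuple, let $X$ be any minimal upper bound of them, and put $\Delta_i=X-M_i$ and $K_i=\nul(\Delta_i)$. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_l)$, and let $P_i$ be the projection of $\F^l$ onto the coordinates $j$ with $c(j)=i$. Then:
\begin{enumerate}[label=(\arabic*)]
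\item $\langle\Delta_i\z,\z\rangle\ge\frac1{2k}\langle\Lambda\z,\z\rangle$ whenever $P_i\z=\zero$.
\item $\F^l=K_1\oplus\dots\oplus K_k$ (not necessarily orthogonally), and $\dim K_i=\rank P_i$.
\item Every nonzero eigenvalue of $\Delta_i$ is at least $\lambda_l/(2k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $a<b$ we have $t_b/\sqrt{\lambda_a\lambda_b}\le1/R$. Hence
\[
\|\Lambda^{-1/2}M_i\Lambda^{-1/2}-P_i\|\le\frac nR\le\frac1{4k}.
\]
As $\sum_iP_i=\Id$, we get $X\ge\frac1k\sum_iM_i\ge\frac3{4k}\Lambda$. If $P_i\z=\zero$, we also get $\langle M_i\z,\z\rangle\le\frac1{4k}\langle\Lambda\z,\z\rangle$. Subtracting proves (1).

(2) By (1), $K_i\cap\nul(P_i)=\{\zero\}$, so $\dim K_i\le\rank P_i$. These ranks add up to $l$, and the $K_i$ span $\F^l$ by Proposition \ref{prop:stott}. So equality holds for each $i$ and the sum is direct.

(3) By (1) and the Courant--Fischer theorem, $\Delta_i$ has at least $l-\rank P_i$ eigenvalues that are at least $\lambda_l/(2k)$. By (2), the remaining ones are zero.
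\end{proof}

Put $N=\max\{n,k\}$. In the next two proofs, $O_*(\delta)$ denotes a scalar, vector or matrix of norm at most $N^C\delta$, where $C$ is an absolute constant. In particular $C$ does not depend on $l$ or $R$. We consider rules that satisfy the weak stability condition
\begin{equation}\label{eq:coarse}
\|\Phi(\cA)-\Phi(\tilde\cA)\|\le2n^3\max\{\eps,d_\infty(\cA,\tilde\cA)\}\qquad\text{for all }\cA,\tilde\cA .
\end{equation}

\begin{lemma}\label{lem:entry}
There is an absolute constant $C_0\ge4$ with the following property. Suppose that $R\ge N^{C_0}$ and that the $(n,k)$-rule $\Phi$ satisfies \eqref{eq:coarse}. Let $j<l$, and let $\cA,\tilde\cA$ be graded tuples that differ only in positions $(j,l)$ and $(l,j)$. Then
\[
\bigl(\Phi(\cA)-\Phi(\tilde\cA)\bigr)_{jl}=\bigl(A_{c(j)}-\tilde A_{c(j)}\bigr)_{jl}+O_*(t_lR^{-1/2}).
\]
\end{lemma}

\begin{proof}
We begin with one graded tuple $\cA$ and let $l$ vary. Let $M_i^{(l)}$ be the leading $l\times l$ block of $A_i$. By Lemma \ref{lem:support},
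\[
\Phi(M_1^{(l)}\oplus0,\dots,M_k^{(l)}\oplus0)=X^{(l)}\oplus0,
\]
where $X^{(l)}$ is a minimal upper bound of the blocks. Define $\Delta_i^{(l)},K_i^{(l)},P_i^{(l)}$ as in Lemma \ref{lem:structure}, and let $E_i^{(l)}$ be the projection onto $K_i^{(l)}$ along the other summands. Thus
\[
\sum_iE_i^{(l)}=\Id,\qquad\tr E_i^{(l)}=\rank P_i^{(l)} .
\]
All of these objects depend only on the leading $l\times l$ blocks.

For $2\le l\le n$, we drop the superscript at level $l$ and use a prime for level $l-1$. Write
\[
M_i=\begin{bmatrix}M_i'&\bb_i\\ \bb_i^*&\lambda_l[c(l)=i]\end{bmatrix},
\qquad
X=\begin{bmatrix}Y&\y\\ \y^*&\xi\end{bmatrix}.
\]
Since $M_i-(M_i'\oplus0)=O_*(t_l)$, condition \eqref{eq:coarse} gives
\begin{equation}\label{eq:close}
X-(X'\oplus0)=O_*(t_l),\qquad\Delta_i-(\Delta_i'\oplus0)=O_*(t_l).
\end{equation}
In particular, $\y$ and $\y-\bb_i$ are $O_*(t_l)$.

\medskip\noindent\emph{Step 1: the corner entry satisfies $\xi=O_*(\lambda_l)$.}
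Take $i=c(l)$. Then $\dim K_i=\rank P_i'+1$, so $K_i$ contains a nonzero vector $(\z,\zeta)\in\F^{l-1}\times\F$ with $P_i'\z=\zero$. Membership in $K_i$ means that
\[
(Y-M_i')\z=-\zeta(\y-\bb_i),\qquad(\xi-\lambda_l)\zeta=-(\y-\bb_i)^*\z .
\]
Pair the first equation with $\z$ and apply Lemma \ref{lem:structure}(1) to $(\z,0)$. This gives
\[
\frac{\lambda_{l-1}}{2k}\|\z\|\le|\zeta|\,\|\y-\bb_i\| .
\]
Hence $\zeta\ne0$, and the second equation yields $\xi-\lambda_l=O_*(t_l^2/\lambda_{l-1})$. The claim follows because $t_l^2/\lambda_{l-1}=R^{-2}\lambda_l$.

\medskip\noindent\emph{Step 2: the last column is almost linear in the $\bb_i$.}
Now let $i$ be arbitrary, and let $\vv\in K_i'$ be a unit vector. The quadratic form of $\Delta_i\ge0$ is $O_*(t_l)$ at $(\vv,0)$ by \eqref{eq:close}, and it is $O_*(\lambda_l)$ at $\e_l$ by Step 1. By the Cauchy--Schwarz inequality,
\[
\langle\y-\bb_i,\vv\rangle=O_*\bigl(\sqrt{t_l\lambda_l}\bigr)=O_*(t_lR^{-1/2}).
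\]
With $\mu=\max_i\|E_i'\|$, it follows that $(E_i')^*(\y-\bb_i)=O_*(\mu t_lR^{-1/2})$. Summing over $i$ gives
\begin{equation}\label{eq:column}
\y=\sum_i(E_i')^*\bb_i+O_*(\mu t_lR^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the projections are bounded.}
Equation \eqref{eq:column} holds for every graded tuple, and the $E_i'$ do not depend on the columns $\bb_i$. Choose $i$ and a unit vector $\uu$ with $\|(E_i')^*\uu\|=\mu$. Apply \eqref{eq:column} to a graded tuple with the same leading blocks of size $l-1$, with $\bb_i=t_l\uu$, and with $\bb_h=\zero$ for $h\ne i$. Since $\y=O_*(t_l)$, we obtain
\[
\mu\le N^C+N^CR^{-1/2}\mu
\]
for an absolute constant $C$. If $C_0\ge2C+2$, then $\mu\le2N^C$. Therefore $E_i^{(l)}=O_*(1)$ for all $l\le n-1$.

\medskip\noindent\emph{Step 4: the diagonal entries of the projections.}
Let $2\le l\le n-1$, and let $\Pi\colon\F^l\to\F^{l-1}$ delete the last coordinate. If $\z\in K_h$, then \eqref{eq:close} gives $\Delta_h'\Pi\z=O_*(t_l\|\z\|)$. By Lemma \ref{lem:structure}(3) at level $l-1$, the distance from $\Pi\z$ to $K_h'$ is $O_*(R^{-3}\|\z\|)$.

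Let $\w\in\F^l$ be a unit vector. Using Step 3, we can write $\Pi E_h\w=\vv_h+O_*(R^{-3})$ with $\vv_h\in K_h'$. Summing over $h$ and applying $E_i'$ gives
\[
E_i'\Pi\w=\vv_i+O_*(R^{-3})=\Pi E_i\w+O_*(R^{-3}).
\]
Taking $\w=\e_a$ shows that $(E_i)_{aa}=(E_i')_{aa}+O_*(R^{-3})$ for $a<l$. Since $\tr E_i-\tr E_i'=[c(l)=i]$, the remaining diagonal entry is
\[
(E_i)_{ll}=[c(l)=i]+O_*(R^{-3}).
\]
At level $1$ this last formula holds with no error. Adding at most $n$ errors, we conclude that
\begin{equation}\label{eq:diag}
(E_i^{(l)})_{aa}=[c(a)=i]+O_*(R^{-3})\qquad(1\le a\le l\le n-1).
\end{equation}

\medskip\noindent\emph{Step 5: comparison of the two tuples.}
Return to the indices $j<l$ of the statement. We have $\Phi(\cA)=(X^{(l)}\oplus0)+O_*(t_lR^{-4})$. This is trivial for $l=n$, and otherwise follows from \eqref{eq:coarse} and $t_{l+1}=t_lR^{-4}$. By \eqref{eq:column} and Step 3,
\[
\Phi(\cA)_{jl}=\sum_i\bigl((E_i')^*\bb_i\bigr)_j+O_*(t_lR^{-1/2}).
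\]
The tuple $\tilde\cA$ has the same projections $E_i'$, and its columns differ from the $\bb_i$ only in coordinate $j$. Hence
\[
\bigl(\Phi(\cA)-\Phi(\tilde\cA)\bigr)_{jl}=\sum_i\overline{(E_i')_{jj}}\,(A_i-\tilde A_i)_{jl}+O_*(t_lR^{-1/2}),
\]
and \eqref{eq:diag} completes the proof.
\end{proof}

Lemma \ref{lem:entry} controls one entry at a time, and only for changes on that entry's own scale $t_l$. Averaging turns it into a statement about changing all entries at once on the smallest scale $\eps$. The parameter $R$ is chosen in the proof.

\begin{proposition}\label{prop:linear}
There is an absolute constant $C_1\ge1$ with the following property. Let $n,k\ge2$, $N=\max\{n,k\}$, $1\le p\le\infty$, and $c\colon\{1,\dots,n\}\to\{1,\dots,k\}$. Let $H_1,\dots,H_k$ be $n\times n$ Hermitian matrices with zero diagonal and $\|H_i\|_p\le1$. Let $T$ be the Hermitian matrix with zero diagonal and
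\[
T_{jl}=(H_{c(j)})_{jl}\qquad(j<l).
\]
Then every $(n,k)$-rule $\Phi$ satisfies
\[
\omega_p(\Phi,\eps)\ge\bigl(\|T\|_p-\eps^{1/(16n)}\bigr)\eps\qquad\text{for }0<\eps\le N^{-C_1n}.
\]
In particular, $\Lip_p(\Phi)\ge\|T\|_p$.
\end{proposition}

\begin{proof}
Write $\omega=\omega_p(\Phi,\eps)$. Since $\|T\|_p\le n^2$, we may assume that $\omega\le n^2\eps$. If $d_\infty(\cA,\tilde\cA)\le\delta$ with $\delta\ge\eps$, then the segment joining the two tuples splits into at most $2n\delta/\eps$ pieces of $d_p$-length at most $\eps$. So \eqref{eq:coarse} holds. Take $R=\lfloor\eps^{-1/(4n)}\rfloor$. If $C_1$ is large enough, then $R\ge N^{C_0}\ge4nk$, and Lemma \ref{lem:entry} applies.

For a real array $\x=(x_{jl})_{j<l}$ with $|x_{jl}|\le t_l$, let $\cA(\x)$ be the graded tuple with $(A_i)_{jl}=x_{jl}(H_i)_{jl}$, and put $f(\x)=\Phi(\cA(\x))$. Now let the $x_{jl}$ be independent, with $x_{jl}$ uniform on the finite set
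\[
\{0,\eps,2\eps,\dots,t_l-\eps\},
\]
which has $t_l/\eps\ge R$ elements. For an array $\z$ with entries in $\{-\eps,0,\eps\}$, define $G(\z)=\Ex f(\x+\z)$. Let $\e_{jl}$ be the array with a single $1$ in position $(j,l)$, and define the Hermitian matrices
\[
G^{jl}=G(\eps\e_{jl})-G(\zero).
\]

We first compute one entry of $G^{jl}$. The average over $x_{jl}$ telescopes, so
\[
G^{jl}=\frac{\eps}{t_l}\,\Ex\Bigl(f(\x)\big|_{x_{jl}=t_l}-f(\x)\big|_{x_{jl}=0}\Bigr).
\]
Lemma \ref{lem:entry} therefore gives
\begin{equation}\label{eq:entry}
(G^{jl})_{jl}=\eps T_{jl}+O_*(\eps R^{-1/2}).
\end{equation}

Next we show that $G$ is almost affine. By \eqref{eq:coarse}, increasing one coordinate by $\eps$ changes $f$ by $O_*(\eps)$. The laws of $\x$ and $\x+\z$ are at total variation distance at most $n^2/R$. Hence, whenever $z_{jl}\in\{-\eps,0\}$,
\[
G(\z+\eps\e_{jl})-G(\z)=G^{jl}+O_*(\eps/R).
\]
Let $S=\diag(s_1,\dots,s_n)$ with $s_j=\pm1$, and take $z_{jl}=\eps s_js_l$. Moving from $\zero$ to $\z$ one coordinate at a time, we find
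\[
G(\z)-G(\zero)=\sum_{j<l}s_js_lG^{jl}+O_*(\eps/R).
\]
On the other hand, $A_i(\x+\z)-A_i(\x)=\eps SH_iS$ has $p$-norm at most $\eps$. Thus $\|G(\z)-G(\zero)\|_p\le\omega$, and so
\[
\Bigl\|\sum_{j<l}s_js_l\,SG^{jl}S\Bigr\|_p\le\omega+O_*(\eps/R).
\]

Finally, average the matrix on the left over all choices of signs. The result is Hermitian with zero diagonal, and its $(j,l)$ entry is $(G^{jl})_{jl}$ for $j<l$. By \eqref{eq:entry} and convexity of the norm,
\[
\eps\|T\|_p\le\omega+N^C\eps R^{-1/2}
\]
for an absolute constant $C$. When $C_1\ge16(C+1)$, we have $N^CR^{-1/2}\le2N^C\eps^{1/(8n)}\le\eps^{1/(16n)}$. This proves the inequality, and letting $\eps\to0$ gives the last assertion.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ be an integer, let $k\le n\le\infty$, and let $\Phi$ be any $(n,k)$-rule.
\begin{enumerate}[label=(\arabic*)]
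\item We have
\[
\Lip(\Phi)\ge\frac2\pi\sqrt{k-1}\,\max\Bigl\{1,\log\frac n{2k}\Bigr\}.
\]
In particular, $\Phi$ is not Lipschitz if $n=\infty$.
\item There is an absolute constant $C_2$ such that, if $\nu=\min\{n,\log(1/\eps)\}\ge3$, then
\[
\omega(\Phi,\eps)\ge\frac2\pi\sqrt{k-1}\;\eps\,\log\frac{\nu}{C_2k\log\nu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m\ge1$ be an integer with $km\le n$, and restrict $\Phi$ to size $km$. Consider the $m\times m$ Hilbert matrix
\[
W_{ab}=\frac1{\pi(b-a+\frac12)}=\frac1{2\pi\mathrm i}\int_0^{2\pi}e^{\mathrm i\theta/2}e^{\mathrm i(b-a)\theta}\,d\theta .
\]
It is a compression of multiplication by a function of modulus one, so $\|W\|\le1$.

Label the $km$ coordinates by pairs $(a,i)$ with $1\le a\le m$ and $1\le i\le k$, in lexicographic order, and set $c(a,i)=i$. Let $H_i$ be the real symmetric matrix whose entry between $(a,i)$ and $(b,h)$ is $W_{ab}/\sqrt{k-1}$ for all $a,b$ and all $h\ne i$, and whose other entries vanish. After a permutation of the coordinates,
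\[
H_i=\begin{bmatrix}0&V\\V^\top&0\end{bmatrix},\qquad V=\frac1{\sqrt{k-1}}\begin{bmatrix}W&\cdots&W\end{bmatrix},
\]
with $k-1$ copies of $W$. So $H_i$ has zero diagonal and $\|H_i\|=\|W\|\le1$.

If $(a,i)$ precedes $(b,h)$, then $a\le b$. Hence the matrix $T$ of Proposition \ref{prop:linear} has the entry
\[
\frac1{\pi\sqrt{k-1}\,(|a-b|+\frac12)}
\]
between $(a,i)$ and $(b,h)$ when $i\ne h$, and the entry $0$ when $i=h$. Testing $T$ on the constant unit vector gives
\[
\|T\|\ge\frac2\pi\sqrt{k-1}\,\gamma_m,\qquad\gamma_m=1+\sum_{q=1}^{m-1}\frac{1-q/m}{q+\frac12}.
\]
Here $\gamma_m\ge1$, and also
\[
\gamma_m\ge\sum_{q=1}^{m-1}\frac1{q+\frac12}\ge\log\frac{2m+1}3\ge\log\frac{m+1}2 .
\]

(1) Take $m=\lfloor n/k\rfloor$, or let $m\to\infty$ if $n=\infty$, and apply Proposition \ref{prop:linear}.

(2) Put $C_2=10C_1$ and $r=\nu/(C_1k\log\nu)$. If $r<1$, the asserted bound is negative. Otherwise take $m=\lfloor r\rfloor$. Then $km\le\nu\le n$ and $C_1km\log(km)\le\nu\le\log(1/\eps)$, so Proposition \ref{prop:linear} applies in size $km$. It gives
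\[
\frac{\omega(\Phi,\eps)}\eps\ge\frac2\pi\sqrt{k-1}\,\log\frac r2-1\ge\frac2\pi\sqrt{k-1}\,\log\frac r{10},
\]
where the last step uses $\log5>\pi/2$.
\end{proof}

To see that Theorem \ref{thm:lower} is sharp for $k=2$, we need upper bounds for $J$. The orders of growth in the next lemma, and the Fourier method used to prove it, are known \cite{davies,acn,ap}. We give the proof because the leading constant matters here.

\begin{lemma}\label{lem:upper}
For finite $n$, we have $\Lip(J_n)\le\frac2\pi\log n+4$. For $n\le\infty$ and $0<\eps\le e^{-3}$, we have $\omega(J_n,\eps)\le\bigl(\frac2\pi\log\log\frac1\eps+C_3\bigr)\eps$, where $C_3$ is an absolute constant.
\end{lemma}

\begin{proof}
We may work over $\mathbb C$. Let $D=\sum_\alpha\alpha P_\alpha$ and $\tilde D=\sum_\beta\beta Q_\beta$ be spectral decompositions of invertible self-adjoint operators with finite spectra, and put $Z=D-\tilde D$. Since $P_\alpha ZQ_\beta=(\alpha-\beta)P_\alpha Q_\beta$,
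\begin{equation}\label{eq:abs}
|D|-|\tilde D|=\sum_{\alpha,\beta}\frac{\alpha+\beta}{|\alpha|+|\beta|}P_\alpha ZQ_\beta .
\end{equation}
The terms with $\alpha\beta>0$ add up to an operator of norm at most $\|Z\|$. The other terms form two blocks with orthogonal domains and orthogonal ranges. On each block the coefficient is, up to a fixed sign, $(a-b)/(a+b)$ with $a=|\alpha|$ and $b=|\beta|$. If inserting this coefficient increases the norm of a block by a factor of at most $\Gamma$, then
\begin{equation}\label{eq:gamma}
\bigl\||D|-|\tilde D|\bigr\|\le(1+\Gamma)\|Z\| .
\end{equation}
A coefficient of the form $\int g(\theta)e^{\mathrm i\theta(r_\alpha-\tilde r_\beta)}d\theta$, with $r_\alpha,\tilde r_\beta$ real, increases norms by a factor of at most $\int|g|$. Indeed, each exponential acts by multiplication with a unitary on either side.

For the first assertion, observe that $(a-b)/(a+b)=\Ex\sgn(a\tau-b\tilde\tau)$, where $\tau,\tilde\tau$ are independent standard exponential variables. For fixed $\tau,\tilde\tau$, replace the at most $2n$ numbers $a\tau$ and $b\tilde\tau$ by their ranks. The coefficient becomes $\sgn(r_\alpha-\tilde r_\beta)$ with $r_\alpha,\tilde r_\beta\in\{1,\dots,2n\}$. The odd function
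\[
\kappa(\theta)=2\sum_{q=1}^{2n-1}\sin q\theta+\sin2n\theta=(1-\cos2n\theta)\cot\frac\theta2
\]
is nonnegative on $(0,\pi)$, and $\sgn q=\frac1{2\pi\mathrm i}\int_{-\pi}^\pi\kappa(\theta)e^{\mathrm iq\theta}d\theta$ for integers $|q|<2n$. So we can take
\[
\Gamma=\frac1\pi\int_0^\pi\kappa=\frac4\pi\sum_{q=1}^n\frac1{2q-1}\le\frac2\pi\log n+2 .
\]
By continuity, \eqref{eq:gamma} extends to singular matrices. Applying it to $D=A_1-A_2$ and $\tilde D=\tilde A_1-\tilde A_2$ gives $\Lip(J_n)\le2+\Gamma$.

For the second assertion, start with the same $D$ and $\tilde D$, where $\|A_i-\tilde A_i\|\le\eps$. Round their spectra to finite subsets of $\{\eps^2\le|\alpha|\le2\}$, moving each point by at most $\eps^2$. This changes each of $D,\tilde D,|D|,|\tilde D|$ by at most $\eps^2$. Now $(a-b)/(a+b)=\tanh(u/2)$, where $u=\log a-\log b$ and both logarithms lie in an interval of length $\ell=\log(2/\eps^2)$. For $|u|\le\ell$,
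\[
\tanh\frac u2=\frac u\ell+\varphi(u),\qquad\text{where}\quad\varphi(u)=\tanh\frac u2-\max\Bigl\{-1,\min\Bigl\{1,\frac u\ell\Bigr\}\Bigr\}.
\]
After centering the interval, $u/\ell$ is a function of $\alpha$ minus a function of $\beta$, each bounded by $\frac12$. It therefore contributes at most $1$ to $\Gamma$. Taking the Fourier transform of $\varphi'$ shows that
\[
\frac1{2\pi}\int_{\mathbb R}|\hat\varphi|=\frac2\pi\int_0^\infty\Bigl|\frac{\pi\theta}{\sinh\pi\theta}-\frac{\sin\ell\theta}{\ell\theta}\Bigr|\frac{d\theta}\theta\le\frac2\pi\log\ell+O(1).
\]
For the last inequality, the integrand is $O(\ell^2\theta)$ on $(0,1/\ell)$, while on $(1/\ell,\infty)$ its two terms contribute at most $\log\ell+O(1)$ and $1$. Thus we can take $\Gamma=\frac2\pi\log\ell+O(1)$, and
\[
\omega(J_n,\eps)\le\eps+\eps^2+(1+\Gamma)(\eps+\eps^2).
\]
Since $\eps\Gamma$ is bounded, the assertion follows.
\end{proof}

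\begin{theorem}\label{thm:two}
Let the infima below run over all $(n,2)$-rules. For finite $n\ge2$,
\[
\frac2\pi\log n-1\le\inf_\Phi\Lip(\Phi)\le\Lip(J_n)\le\frac2\pi\log n+4 .
\]
For $n\le\infty$, as $\nu=\min\{n,\log(1/\eps)\}\to\infty$, both $\inf_\Phi\omega(\Phi,\eps)$ and $\omega(J_n,\eps)$ are equal to $\bigl(\frac2\pi+o(1)\bigr)\eps\log\nu$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:upper} with Theorem \ref{thm:lower} for $k=2$, noting that $\frac2\pi\log4<1$.
\end{proof}

The agreement of the constants has a structural explanation. Every derivative of $J$ at a pair with invertible difference is an average of linear maps of the kind found in Proposition \ref{prop:linear}. This gives a comparison with no loss in the constant.

\begin{theorem}\label{thm:schatten}
Let $1\le p\le\infty$ and let $n$ be finite. Every $(2n,2)$-rule $\Phi$ satisfies $\Lip_p(\Phi)\ge\Lip_p(J_n)$. Consequently, for any sequence $\Phi_n$ of $(n,2)$-rules,
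\[
\sup_n\Lip_p(\Phi_n)\ge\sup_n\Lip_p(J_n).
\]
\end{theorem}

\begin{proof}
Suppose that $D=A_1-A_2$ is invertible. Then $J$ is smooth near $(A_1,A_2)$. Work in an orthonormal basis in which $D=\diag(\alpha_1,\dots,\alpha_n)$, and put $c(j)=1$ if $\alpha_j>0$ and $c(j)=2$ otherwise. Differentiating $|D|^2=D^2$ shows that the derivative $\dot J$ of $J$ in a direction $(H_1,H_2)$ has entries
\[
\dot J_{jl}=\frac{|\alpha_j|\,(H_{c(j)})_{jl}+|\alpha_l|\,(H_{c(l)})_{jl}}{|\alpha_j|+|\alpha_l|}.
\]
Let $\tau_1,\dots,\tau_n$ be independent standard exponential variables, and order the indices by increasing $\tau_j/|\alpha_j|$. For $j\ne l$, the index $j$ precedes $l$ with probability $|\alpha_j|/(|\alpha_j|+|\alpha_l|)$. Hence $\dot J=\Ex\,U$, where $U_{jl}=(H_{c(h)})_{jl}$ and $h$ is the earlier of $j$ and $l$ (with $h=j$ on the diagonal).

Fix an ordering and relabel the indices accordingly. Let $Q=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and replace each index $j$ by two consecutive indices, both with the value $c(j)$. The matrices $H_i\otimes Q$ have zero diagonal, and the matrix $T$ associated with them in Proposition \ref{prop:linear} is $U\otimes Q$. Tensoring with $Q$ multiplies the $p$-norm by $2^{1/p}$. After rescaling, the proposition therefore gives
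\[
\|U\|_p\le\Lip_p(\Phi)\max\{\|H_1\|_p,\|H_2\|_p\}.
\]
By convexity, the same bound holds for $\|\dot J\|_p$.

Along a segment of pairs whose difference is invertible at one end, the difference is singular at only finitely many points. Integrating the derivative proves the Lipschitz estimate for such segments, and continuity of $J$ extends it to all pairs.
\end{proof}

By Davies' theorem \cite{davies}, the optimal value $\sup_n\Lip_p(J_n)$ is finite for $1<p<\infty$.

\begin{remark}
Restricting to well-conditioned inputs does not help. Suppose that $\Phi$ selects minimal upper bounds only for tuples within some distance $r>0$ of $(\Id,\dots,\Id)$. Then
\[
\cA\mapsto r^{-1}\bigl(\Phi(\Id+rA_1,\dots,\Id+rA_k)-\Id\bigr)
\]
is a rule with the same Lipschitz constant, so Theorem \ref{thm:lower}(1) applies. The bounds also tolerate inexact output. If the output of an algorithm is always within $\eta$ of some minimal upper bound, then it is within $\eta$ of a rule. Its modulus of continuity thus satisfies Theorem \ref{thm:lower}(2) with $2\eta$ subtracted.
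\end{remark}

We end with two examples in which the perturbations need not be extremely small. The first concerns the default starting matrix in \cite{hjpw}.

\begin{example}\label{ex:jump}
The routine \textsc{MinUpperBound} of \cite{hjpw} starts from $\max_i\lambda_{\max}(A_i)\,\Id$. In $\F^2$, take $A_1=\e_1\e_1^*$ and $A_2=\uu\uu^*$ for a unit vector $\uu$. If $\uu$ is not parallel to $\e_1$, then the starting matrix $\Id$ is already minimal by Proposition \ref{prop:stott}, and it is returned. If $\uu=\e_1$, the only minimal upper bound is $A_1$. So this routine has $\omega(\Phi,\eps)\ge1$ for every $\eps>0$, however its directions are chosen. For two matrices, Theorem \ref{thm:two} states how much can be gained by replacing it.
\end{example}

The second example shows that the factor $\sqrt k$ is already present for errors as large as $k^{-1/2}$.

\begin{example}\label{ex:rankone}
Let $2\le k<n$ and $0<\eps<1$, and let $\Phi$ be any $(n,k)$-rule. Put $A_i=\e_i\e_i^*$ and $X=\Phi(\cA)$. Since $X_{ii}\ge1$ for $i\le k$, averaging over signs produces $s_1,\dots,s_k\in\{\pm1\}$ with $\|X\sum_is_i\e_i\|^2\ge k$. Define
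\[
\uu_i=\sqrt{1-\eps^2}\,\e_i+\eps s_i\e_{k+1},\qquad\w=\sqrt{1-\eps^2}\,\e_{k+1}-\eps\sum_{i=1}^ks_i\e_i .
\]
The projections $\tilde A_i=\uu_i\uu_i^*$ satisfy $\|\tilde A_i-A_i\|=\eps$ and $\tilde A_i\w=\zero$. By Lemma \ref{lem:support}, $\Phi(\tilde\cA)\w=\zero$ and $X\e_{k+1}=\zero$. Therefore
\[
\omega(\Phi,\eps)\ge\frac{\|X\w\|}{\|\w\|}\ge\frac{\sqrt k\,\eps}{\sqrt{1+(k-1)\eps^2}} .
\]
For $\eps=k^{-1/2}$ this exceeds $1/\sqrt2$. Hence no family of rules has a modulus of continuity that tends to zero uniformly in both $n$ and $k$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have bounded how stable any method for computing minimal upper bounds in the Loewner order can be. For $2\le k\le n$, every rule amplifies some errors in the operator norm by a factor of order at least $\sqrt k\log(2n/k)$ (Theorem \ref{thm:lower}). For two matrices, the freedom to choose among all minimal upper bounds gives essentially no advantage over the formula \eqref{eq:J}. That formula is optimal up to an additive constant in the operator norm (Theorem \ref{thm:two}), and its dimension-free constant is exactly optimal in each Schatten norm (Theorem \ref{thm:schatten}).

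Several questions remain. For $k\ge3$ we have no matching upper bound, and we have not shown that a Lipschitz rule exists at all. It would be interesting to know whether $\sqrt k\log(2n/k)$ is the true order, and whether it can be reached by a suitable choice of starting matrix and directions in the algorithm of \cite{hjpw}. For two matrices, we do not know whether $2n$ can be replaced by $n$ in Theorem \ref{thm:schatten}. Finally, our bounds apply to a randomized method for each fixed seed, but they do not bound the \emph{expected} change in its output between two fixed inputs.

\end{document}
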